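\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[square,sort,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}

\title{Maximally Monotone Operators Need Not Have\\ Asplund Decompositions, but Linear Ones Always Do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Asplund proved in 1970 that a single-valued maximally monotone operator whose domain has an interior point is the sum of a convex subdifferential and an acyclic operator. We show that without the interior point this fails on every infinite-dimensional Hilbert space, and that it fails on a Banach space exactly when the space has an infinite-dimensional separable quotient. In contrast, every maximally monotone linear relation on every Banach space has such a decomposition. This settles a problem left open by Bauschke, Wang, and Yao [SIAM J. Optim. 20(5) (2010), 2636--2652].
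\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a real Banach space. An operator $F:X\rightrightarrows X^*$, which we identify with its graph, is \emph{monotone} if $\ip{x^*-y^*}{x-y}\ge0$ for all $(x,x^*),(y,y^*)\in F$, and \emph{maximally monotone} if in addition no larger graph is monotone. It is \emph{single-valued} if $F(x)$ is a singleton for all $x\in\dom F$. A monotone operator $S$ is \emph{acyclic} if, whenever $S=\partial h+R$ with $R$ monotone and $h$ closed convex (that is, proper, lower semicontinuous, and convex), $\partial h$ takes only one value on $\dom S$. An \emph{Asplund decomposition} of $F$ is a representation
\begin{equation*}
F=\partial g+S
\end{equation*}
with $g$ closed convex and $S$ acyclic. It is the nonlinear counterpart of splitting a matrix into its symmetric and skew parts.

The existence theorem of \citet{asplund1970} and its later versions \citep{borwein2006,borwein2007} assume that $\dom F$ has an interior point; see also \citep[Section 3]{combettes2018}. This covers the recent work on $\R^d$ of \citet{lee2026}, who use the decomposition to accelerate algorithms, and of \citet{shugart2026}, who uses it to show that a sum of acyclic operators need not be acyclic. But it excludes all unbounded linear operators, and in particular differential operators on $L^2$. For linear relations on reflexive spaces, \citet{bauschke2010} proved that a decomposition with $S$ skew exists if and only if $\dom F\subseteq\dom F^*$. They left open which operators have an Asplund decomposition, even among densely defined linear operators on Hilbert space \citep[Section 7]{bauschke2010}.

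We prove four results about maximally monotone operators $F$.
\begin{enumerate}
\item \emph{A decomposition need not exist.} There is a single-valued counterexample on $X$ if and only if $X$ has an infinite-dimensional separable quotient (Theorem~\ref{thm:main} and Corollary~\ref{cor:spaces}).
\item \emph{The interior point can be replaced by the uniform boundedness principle.} A decomposition exists whenever $\spn(\dom F-\dom F)$ is closed or, more generally, barrelled (Theorem~\ref{thm:barrelled}).
\item \emph{Every linear relation has a decomposition,} with no assumption on its domain or on $X$ (Theorem~\ref{thm:linear}). The two parts may be nonlinear.
\item \emph{The decomposition need not be unique.} For a strongly monotone $C^1$ map on $\R^d$, it is unique up to constants only when $F$ is a gradient plus a skew linear map (Theorem~\ref{thm:unique}).
\end{enumerate}
Our definitions are those of \citep{bauschke2010}. Some authors require only that $h$ be affine on $\dom S$ \citep{lee2026}, and one may or may not insist that $\dom S=\dom F$. These choices do not affect our theorems: the decompositions we construct meet the strictest requirements, and the counterexample rules out the weakest.

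\section{Preliminaries}\label{sec:prelim}

We use three known facts. The first is \citep[Theorem 1]{rockafellar1966}, the second is \citep[Corollary 12.31 and Theorem 18.15]{bauschke2017}, and the third combines theorems of \citet{johnson1972} and \citet{saxon1977}; see the survey \citep{mujica1997}. A subset of $X\times X^*$ is \emph{cyclically monotone} if $\sum_{i=1}^n\ip{u_i}{x_{i+1}-x_i}\le0$ for all finite sequences of its elements $(x_i,u_i)$, where $x_{n+1}=x_1$. A normed space $Y$ is \emph{barrelled} if every pointwise bounded subset of $Y^*$ is norm bounded. In a Hilbert space we write $(\cdot,\cdot)$ for the inner product, $|\cdot|$ for the norm, and $d_C$ and $P_C$ for the distance to and the projection onto $C$.

\begin{lemma}[Cyclic monotonicity]\label{lem:rock}
A nonempty subset of $X\times X^*$ is cyclically monotone if and only if it is contained in $\partial g$ for some closed convex $g$.
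\end{lemma}

\begin{lemma}[Smooth convex functions]\label{lem:smooth}
Let $H$ be a Hilbert space. If $C\subseteq H$ is nonempty, closed, and convex, then $\frac12d_C^2$ and $\frac12|\cdot|^2-\frac12d_C^2$ are convex, with gradients $I-P_C$ and $P_C$. If $\eta:H\to\R$ is continuous and both $\eta$ and $\frac12|\cdot|^2-\eta$ are convex, then $\eta$ is differentiable and
\[
|\nabla\eta(z)-\nabla\eta(z')|^2\le(\nabla\eta(z)-\nabla\eta(z'),z-z')\qquad\text{for all }z,z'\in H.
\]
\end{lemma}

\begin{lemma}[Separable quotients]\label{lem:quotient}
The following are equivalent: $X$ has an infinite-dimensional separable quotient; $X$ has an infinite-dimensional quotient with a Schauder basis; $X$ has a dense subspace that is not barrelled.
\end{lemma}

We also need two elementary lemmas. In the first, $\Phi'(x;v)$ denotes a two-sided directional derivative.

\begin{lemma}[Dominated subgradients]\label{lem:lines}
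Let $E\subseteq X$ be a subspace, and let $\Phi:E\to[0,\infty)$ be convex and differentiable along lines, with $\Phi(0)=0$. Let $g$ be closed convex, and let $u(x)\in\partial g(x)$ for $x\in E$, with $g(0)=0$ and $u(0)=0$. Suppose that
\[
\ip{u(x)-u(y)}{x-y}\le\Phi'(x;x-y)-\Phi'(y;x-y)\qquad\text{for all }x,y\in E.
\]
Then $g'(x;v)=\ip{u(x)}{v}$ for $x,v\in E$, the function $\Phi-g$ is convex on $E$, and $0\le g\le\Phi$ on $E$.
\end{lemma}
\begin{proof}
Put $\gamma(t)=\ip{u(x+tv)}{v}$ and $\phi(t)=\Phi'(x+tv;v)$. Both $\gamma$ and $\phi-\gamma$ are nondecreasing. Their sum is the derivative of a convex function on $\R$, so it is continuous, and hence so are both summands. Thus $\gamma$ is a continuous selection of subgradients of $t\mapsto g(x+tv)$, and is therefore its derivative. It follows that $\Phi-g$ is convex. Finally, $g$ and $\Phi-g$ vanish at $0$ together with their directional derivatives, so they are nonnegative.
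\end{proof}

Call a monotone operator $S$ \emph{reduced} if, whenever $S\subseteq\partial h+R$ with $h$ closed convex and $R$ monotone, $h$ has a subgradient common to all points of $\dom S$.

\begin{lemma}[Reduced remainders suffice]\label{lem:reduced}
Let $F$ be maximally monotone. If $F\subseteq\partial g+S$ with $g$ closed convex, $S$ reduced, and $\dom S=\dom F$, then $F$ has an Asplund decomposition whose acyclic part is contained in $S$ and has domain $\dom F$.
\end{lemma}
\begin{proof}
Let $\iota_K$ be the indicator function of the closed convex hull $K$ of $\dom F$, and let $N=\partial\iota_K$ be the normal cone operator. Fix a well-ordering of $X^*$. Let $S'(x)$ consist of those $s\in S(x)$ that are the first element of $S(x)\cap(s-N(x))$. For any $s\in S(x)$, the first element of this intersection lies in $S'(x)$, because $N(x)$ is a convex cone. Hence $S\subseteq S'+N$. It follows that $F\subseteq\partial(g+\iota_K)+S'$, and equality holds by maximality.

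Suppose that $S'=\partial h+R$ with $h$ closed convex and $R$ monotone. Then $S\subseteq\partial h+(R+N)$, so $h$ has a subgradient $v_0$ common to all points of $\dom F$. Thus every point of $K$ minimizes $h-v_0$. If $x\in\dom F$ and $v\in\partial h(x)$, this gives $n:=v-v_0\in N(x)$. Take $\rho\in R(x)$. The points $s_t=\rho+v_0+tn$, $0\le t\le1$, all lie in $S'(x)$. If $n\ne0$, the definition of $S'$ makes $s_{t'}$ precede $s_t$ whenever $t<t'$, so $(s_{1-1/k})_{k\ge1}$ descends forever in a well-ordering. Therefore $v=v_0$, and $S'$ is acyclic.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{An operator with no decomposition}

Suppose that $X$ has an infinite-dimensional separable quotient. By Lemma~\ref{lem:quotient}, there are a closed subspace $L$ and a bounded sequence $a_1,b_1,a_2,b_2,\dots$ in $X$ whose image is a normalized Schauder basis of $X/L$. (For $X=\ell^2$, take $L=\{0\}$ and an orthonormal basis.) The coordinate functionals $s_k,t_k\in L^\perp$ of $a_k,b_k$ are uniformly bounded. Put $E=L+\spn\{a_k,b_k:k\ge1\}$. For $x\in X$ and $x^*\in L^\perp$, write $x_k=(s_k(x),t_k(x))$ and $x^*_k=(\ip{x^*}{a_k},\ip{x^*}{b_k})$, so that
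\begin{equation}\label{eq:pairing}
\ip{x^*}{x}=\sum_{k\ge1}\ip{x_k^*}{x_k}.
\end{equation}
Given continuous monotone maps $G_k:\R^2\to\R^2$ with $G_k(0)=0$, define the \emph{diagonal operator}
\[
G=\{(x,x^*)\in X\times L^\perp:\ x_k^*=G_k(x_k)\text{ for all }k\}.
\]
Its domain contains $E$, and by~\eqref{eq:pairing} it is single-valued and monotone.

\begin{lemma}[Diagonal operators are maximal]\label{lem:diagonal}
Every monotone operator containing $G|_E$ is contained in $G$. In particular, $G$ is maximally monotone.
\end{lemma}
\begin{proof}
Suppose that $\ip{x^*-G(y)}{x-y}\ge0$ for all $y\in E$. Taking $y\in L$ shows that $x^*\in L^\perp$. Fix $k$ and $w\in\R^2$. For $n\ge k$, choose $y\in E$ with $y_k=w$, with $y_i=x_i$ for the other $i\le n$, and with $y_i=0$ for $i>n$. Then
\[
\ip{x_k^*-G_k(w)}{x_k-w}+\sum_{i>n}\ip{x_i^*}{x_i}\ge0.
\]
Let $n\to\infty$, put $w=x_k-\epsilon v$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives $\ip{x_k^*-G_k(x_k)}{v}\ge0$ for all $v\in\R^2$, so $x_k^*=G_k(x_k)$.
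\end{proof}

Let $\theta$ be the Cantor function, extended by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. Put $\theta_k(s)=k\,\theta(4^ks)$ and $\Theta_k(s)=\int_0^s\theta_k$. Our counterexample is the diagonal operator $F$ with blocks
\begin{equation}\label{eq:blocks}
F_k(s,t)=\big(\theta_k(s)-k2^kt,\ k2^ks\big).
\end{equation}
These are the saddle operators of the convex-concave functions $\Theta_k(s)-k2^kst$. The Cantor function leaves only one candidate for the convex part of $F$, and the cancellation in the first coordinate puts a point in $\dom F$ at which that candidate has no subgradient.

\begin{theorem}[Nonexistence]\label{thm:main}
The operator $F$ defined by~\eqref{eq:blocks} is single-valued and maximally monotone, and it has no Asplund decomposition. More precisely, whenever $F=\partial g+S$ with $g$ closed convex and $S$ monotone, there is a convex function $h\in C^1(X)$, not affine on $\dom F$, such that $S-\nabla h$ is monotone.
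\end{theorem}
\begin{proof}
Maximality follows from Lemma~\ref{lem:diagonal}. Suppose that $F=\partial g+S$. Then $\partial g$ and $S$ are single-valued on $\dom F$; write $\partial g(x)=\{u(x)\}$ there. After subtracting an affine function from $g$ and adding its gradient to $S$, we may assume that $g(0)=0$ and $u(0)=0$. Since $S$ is monotone, Lemma~\ref{lem:lines} applies on $E$ with $\Phi(x)=\sum_k\Theta_k(s_k(x))$.

We first show that
\begin{equation}\label{eq:separable}
g(x)=\sum_kg_k(s_k(x))\quad\text{for }x\in E,\qquad\text{where }g_k(s)=g(sa_k).
\end{equation}
On any line in $E$ with direction in $L+\spn\{b_k:k\ge1\}$, the function $\Phi$ is constant. So $g$ is bounded and convex there, hence constant. It therefore suffices to consider $\tilde g(\sigma)=g(\sum_{k\le n}\sigma_ka_k)$ on $\R^n$. The distributional Hessian $(\nu_{ik})$ of this convex function is a positive semidefinite matrix of Radon measures. Because $\Phi-g$ is convex,
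\[
0\le\nu_{kk}\le d\theta_k(\sigma_k)\prod_{i\ne k}d\sigma_i .
\]
Thus $\nu_{kk}$ is carried by the set on which $4^k\sigma_k$ belongs to the Cantor set. This set is $\nu_{ii}$-null for $i\ne k$, since the Cantor set is Lebesgue null. As $\nu_{ik}(U)^2\le\nu_{ii}(U)\nu_{kk}(U)$ for every bounded Borel set $U$, we conclude that $\nu_{ik}=0$ for $i\ne k$. This proves~\eqref{eq:separable}.

Next we identify $S$. By Lemma~\ref{lem:lines}, each $r_k=\Theta_k-g_k$ is convex and $C^1$, with $r_k(0)=r_k'(0)=0$. Differentiating~\eqref{eq:separable} gives $u(x)\in L^\perp$ and $u(x)_k=(g_k'(s_k(x)),0)$ for $x\in E$. So $S$ agrees on $E$ with the diagonal operator $G$ whose blocks are
\[
G_k(s,t)=\big(r_k'(s)-k2^kt,\ k2^ks\big).
\]
Lemma~\ref{lem:diagonal} now gives $S\subseteq G$.

Consider $\bar x=\sum_k(4^{-k}a_k+2^{-k}b_k)$. We have $F_k(\bar x_k)=(0,k2^{-k})$, and $\sum_kk2^{-k}t_k$ converges in $X^*$. Hence $\bar x\in\dom F\subseteq\dom S$. If every $r_k$ were zero, the functional $S(\bar x)=G(\bar x)$ would take the value $-k$ at $a_k$, which is impossible because $(a_k)$ is bounded. So some $r_k$ is nonzero, and then $h=r_k\circ s_k$ is not affine on the line $\R a_k\subseteq\dom F$. Finally, $S-\nabla h$ is monotone, since it is contained in the diagonal operator obtained from $G$ by deleting $r_k'$ from the $k$th block.
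\end{proof}

\subsection{Existence without interior points}

The next proof follows Asplund's argument by Zorn's lemma, including its use of three-point cycles \citep{asplund1970,borwein2006,borwein2007}. The change is that we bound the candidate subgradients from both sides, so that the uniform boundedness principle can take the place of local boundedness of $F$.

\begin{theorem}[Barrelled domains]\label{thm:barrelled}
Let $F$ be maximally monotone, and suppose that $Y=\spn(\dom F-\dom F)$ is barrelled. Then $F$ has an Asplund decomposition with $\dom S=\dom F$.
\end{theorem}
\begin{proof}
After a translation, $o=(0,0)\in F$. Write the points of the graph as $p=(x_p,x_p^*)$. For a family $u=(u_p)_{p\in F}$ of functionals, put $[u]_{pq}=\ip{u_p-u_q}{x_p-x_q}$, and call $u$ \emph{cyclic} if $\{(x_p,u_p):p\in F\}$ is cyclically monotone. Let $\mathcal U$ be the set of cyclic families in $Y^*$ with $u_o=0$ and $[u]_{pq}\le[x^*]_{pq}$ for all $p,q$. It contains the zero family.

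We claim that $\mathcal U$ is compact in the product of the weak$^*$ topologies. It is clearly closed. For $u\in\mathcal U$ we have $0\le\ip{u_p}{x_p}\le\alpha_p:=\ip{x_p^*}{x_p}$. The cycle $(o,p,q)$ and the bound on $[u]_{pq}$ then give, respectively,
\[
\ip{u_p}{x_q}\le\alpha_p+\alpha_q,\qquad\ip{u_p}{x_q}+\ip{u_q}{x_p}\ge-[x^*]_{pq}.
\]
Using the first inequality also with $p$ and $q$ exchanged, we get $|\ip{u_p}{x_q}|\le\alpha_p+\alpha_q+[x^*]_{pq}$. The points $x_q$ span $Y$, so for each $p$ the set $\{u_p:u\in\mathcal U\}$ is pointwise bounded, and therefore norm bounded. The theorems of Banach--Alaoglu and Tychonoff prove the claim.

Write $u\preceq u'$ if $u'-u$ is cyclic. This is a preorder on $\mathcal U$, and the sets $\{u':u\preceq u'\}$ are closed. By compactness, every chain has an upper bound. Zorn's lemma gives $u\in\mathcal U$ such that $u\preceq u'$ implies $u'\preceq u$. Extend each $u_p$ to $\tilde u_p\in X^*$. By Lemma~\ref{lem:rock}, there is a closed convex $g$ with $\tilde u_p\in\partial g(x_p)$ for all $p$. The operator $S=\{(x_p,x_p^*-\tilde u_p):p\in F\}$ is monotone, and $F\subseteq\partial g+S$.

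By Lemma~\ref{lem:reduced}, it is enough to show that $S$ is reduced. Suppose that $S\subseteq\partial h+R$, and choose $v_p\in\partial h(x_p)$ with $x_p^*-\tilde u_p-v_p\in R(x_p)$. The family $u'_p=u_p+(v_p-v_o)|_Y$ belongs to $\mathcal U$, and $u\preceq u'$. Hence $u'\preceq u$, so both $v$ and $-v$ are cyclic and $[v]_{po}=0$. Therefore
\[
h(x_p)\le h(0)+\ip{v_p}{x_p}=h(0)+\ip{v_o}{x_p}.
\]
Since $0$ minimizes $h-v_o$, so does $x_p$. That is, $v_o\in\partial h(x_p)$ for every $p$.
\end{proof}

\begin{corollary}[Where Asplund's theorem holds]\label{cor:spaces}
Every single-valued maximally monotone operator on $X$ has an Asplund decomposition if and only if $X$ has no infinite-dimensional separable quotient.
\end{corollary}
\begin{proof}
Necessity is Theorem~\ref{thm:main}. For sufficiency, let $F$ be single-valued and maximally monotone, and let $Y=\spn(\dom F-\dom F)$. The operator $x\mapsto F(x)+Y^\perp$ is a monotone extension of $F$, so $Y^\perp=\{0\}$ and $Y$ is dense. By Lemma~\ref{lem:quotient}, $Y$ is barrelled, and Theorem~\ref{thm:barrelled} applies.
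\end{proof}

\begin{remark}
Counterexamples thus exist on every infinite-dimensional Banach space that is separable, reflexive, or a dual space \citep{mujica1997,argyros2008}. Whether single-valued counterexamples exist on all infinite-dimensional Banach spaces is equivalent to the separable quotient problem. A recent preprint \citep{openai2026}, which we do not use, finds that problem to be independent of ZFC, relative to a measurable cardinal.
\end{remark}

\subsection{Linear operators}

For a linear operator, the natural candidate for $g$ is a quadratic form, and it too may lack subgradients at points of $\dom F$. We then replace it by a nonquadratic function, chosen so that every nonaffine convex summand of the remainder has the same defect. The tool is a convex set with many facets. The principle that many flat pieces leave a convex function with few convex summands goes back to \citet{johansen1974} and \citet{bronshtein1978}.

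\begin{lemma}[A rigid distance function]\label{lem:facets}
Let $V$ be a nonzero Hilbert space, and let $B\subseteq V$ be closed, bounded, convex, and symmetric, with dense span. There is a closed convex set $C$ with $0\in C\subseteq B$ that has the following property. If $\eta:V\to\R$ is continuous, and both $\eta$ and $\frac12d_C^2-\eta$ are convex and nonnegative, then
\[
\nabla\eta(z)\in\R\,(z-P_Cz)\qquad\text{for all }z\in V.
\]
\end{lemma}
\begin{proof}
For $k\ge1$, let $\Sigma_k$ be a maximal set of unit vectors with pairwise distances at least $1/k$. Then $\Sigma=\bigcup_k\Sigma_k$ is dense in the unit sphere. For $k,m\ge1$, put
\[
C_{k,m}=\{z\in B:\ (z,n)\le1/m\text{ for all }n\in\Sigma_k\}.
\]
Let $C$ be the closure of the set of sums $\sum_{k,m}2^{-k-m}c_{k,m}$ with $c_{k,m}\in C_{k,m}$. It is convex, and $0\in C\subseteq B$. Write $C(n)$ and $C_{k,m}(n)$ for the faces of these sets on which $(\cdot,n)$ is maximal. They are nonempty by weak compactness, and $C(n)$ contains every sum as above with $c_{k,m}\in C_{k,m}(n)$.

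We first show that, for $n\in\Sigma_k$, the span of $C(n)-C(n)$ is dense in $n^\perp$. Consider the disc
\[
U=\{z:\ (z,n)=1,\ |z-n|<1/(2k^2)\}.
\]
Every other $n'\in\Sigma_k$ has $(n,n')\le1-1/(2k^2)$, so $(z,n')\le1$ on $U$. Let $W=\spn B$. The set $W\cap U$ is dense in $U$, because $w_i\to z\in U$ implies $w_i/(w_i,n)\to z$. If $w,w'\in W\cap U$, then $w/m$ and $w'/m$ lie in $C_{k,m}(n)$ for large $m$. So a positive multiple of $w-w'$ lies in $C(n)-C(n)$, which proves the assertion.

Now let $\eta$ be as in the statement, and put $r=\frac12d_C^2$. The function $\frac12|\cdot|^2-\eta=(\frac12|\cdot|^2-r)+(r-\eta)$ is convex. Lemma~\ref{lem:smooth} and the convexity of $r-\eta$ show that $\eta$ is differentiable and that
\begin{equation}\label{eq:cocoercive}
|\nabla\eta(z)-\nabla\eta(z')|^2\le(\nabla r(z)-\nabla r(z'),z-z').
\end{equation}
Let $n\in\Sigma$ and $t\ge0$. For $c\in C(n)$ we have $\nabla r(c+tn)=tn$, so by~\eqref{eq:cocoercive} the vector $\nabla\eta(c+tn)$ does not depend on $c$. Since $\eta=0$ on $C$, integrating in $t$ shows that $\eta$ is constant on the convex set $C(n)+tn$. Hence $\nabla\eta(c+tn)$ is orthogonal to $C(n)-C(n)$, and so it is a multiple of $n$.

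Finally, let $z\in V$. If $z\in C$, then $z$ minimizes $\eta$ and $\nabla\eta(z)=0$. Otherwise write $z-P_Cz=tn$ with $t>0$ and $|n|=1$. Choose $n_i\in\Sigma$ converging to $n$, and $z_i\in C(n_i)+tn_i$. The points $z_i$ are bounded, so~\eqref{eq:cocoercive} gives
\[
|\nabla\eta(z)-\nabla\eta(z_i)|^2\le t\,|n-n_i|\,|z-z_i|\to0.
\]
As $\nabla\eta(z_i)\in\R n_i$, we conclude that $\nabla\eta(z)\in\R n$.
\end{proof}

\begin{theorem}[Linear relations]\label{thm:linear}
Let $F$ be a maximally monotone operator on any Banach space, and suppose that its graph is a linear subspace. Then $F$ has an Asplund decomposition with $S$ single-valued and $\dom S=\dom F$.
\end{theorem}
\begin{proof}
Let $D=\dom F$, and let $A:D\to X^*$ be a linear selection of $F$. If $x^*\in F(0)$ and $x\in D$, then $\ip{Ax+tx^*}{x}\ge0$ for all $t\in\R$. So $F(0)\subseteq D^\perp$ and $F(x)\subseteq Ax+D^\perp$. Factoring out the kernel of the seminorm $\ip{Ax}{x}^{1/2}$ and completing gives a Hilbert space $H$ and a linear map $j:D\to H$ with dense range such that $|jx|^2=\ip{Ax}{x}$. Put
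\[
B=\{w\in H:\ |w|\le1\text{ and }|(w,jx)|\le\|x\|\text{ for all }x\in D\},\qquad W=\spn B.
\]
Thus $w\in W$ exactly when $x\mapsto(w,jx)$ is continuous for the norm of $X$. For such $w$, fix an extension $\hat w\in X^*$ of this functional. Let $V$ be the closure of $W$ in $H$, and let $\Pi=P_V$. We distinguish two cases.
\begin{enumerate}
\item[(a)] If $\Pi jD\subseteq W$, let $C=V$.
\item[(b)] Otherwise, let $C\subseteq B$ be given by Lemma~\ref{lem:facets}.
\end{enumerate}
In both cases $P_Cjx\in W$ for all $x\in D$, so we can define
\[
u(x)=\widehat{P_Cjx},\qquad S(x)=Ax-u(x)\qquad(x\in D).
\]
Since $P_C$ is the gradient of a convex function, $x\mapsto u(x)+D^\perp$ is cyclically monotone. By Lemma~\ref{lem:rock} it is contained in some $\partial g$, and then $F\subseteq\partial g+S$. With $r=\frac12d_C^2$ on $H$, we have
\begin{equation}\label{eq:remainder}
\ip{S(x)-S(y)}{x-y}=(\nabla r(jx)-\nabla r(jy),jx-jy)\ge0.
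\end{equation}
By Lemma~\ref{lem:reduced}, it is enough to show that $S$ is reduced.

Suppose that $S\subseteq\partial h+R$. For $x\in D$, choose $v(x)\in\partial h(x)$ with $S(x)-v(x)\in R(x)$. After subtracting an affine function from $h$ and adding its gradient to $R$, we may assume that $h(0)=0$ and $v(0)=0$. We will prove that $h=0$ on $D$, which makes $0$ a common subgradient.

By~\eqref{eq:remainder}, Lemma~\ref{lem:lines} applies to $h$ on $D$ with $\Phi=r\circ j$. Thus $r\circ j-h$ is convex and $0\le h(x)\le r(jx)\le\frac12|jx|^2$. A convex function on a seminormed space that is bounded on bounded sets is Lipschitz on bounded sets. Hence $h=\eta\circ j$ on $D$ for a continuous function $\eta$ on $H$, and by density both $\eta$ and $r-\eta$ are convex and nonnegative. By Lemma~\ref{lem:smooth}, $\eta$ has a Lipschitz gradient. The derivative formula in Lemma~\ref{lem:lines} reads $(\nabla\eta(jx),jy)=\ip{v(x)}{y}$ for $x,y\in D$. Because $v(x)\in X^*$, this means that
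\begin{equation}\label{eq:inW}
\nabla\eta(jx)\in W\qquad\text{for all }x\in D.
\end{equation}
By density $\nabla\eta$ takes all its values in $V$. So $\eta=\eta\circ\Pi$ and $\nabla\eta=\nabla\eta\circ\Pi$.

In case (a), $0\le\eta\le r=0$ on $V$, so $\eta=0$ and we are done. In case (b), $D_0=\{x\in D:\Pi jx\in W\}$ is a proper subspace of $D$. Let $x\in D\setminus D_0$ and $z=\Pi jx$. By Lemma~\ref{lem:facets}, applied to $\eta|_V$, the vector $\nabla\eta(jx)=\nabla\eta(z)$ is a multiple of $z-P_Cz$. But $z-P_Cz\notin W$, since $z\notin W$ and $C\subseteq W$. So~\eqref{eq:inW} forces $\nabla\eta(jx)=0$, and $h(x)=\min\eta=0$. Every point of $D_0$ is the midpoint of two points of $D\setminus D_0$, so the nonnegative convex function $h$ vanishes on all of $D$.
\end{proof}

\begin{remark}
When $X$ is a Hilbert space and $D$ is dense, $|\Pi jx|^2$ is the regular part of the form $\ip{Ax}{x}$ in the sense of \citet{simon1978}, and case (a) splits off this part. A nonlinear construction such as the one in case (b) cannot be avoided. On $X=L^2(0,1)$, consider
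\[
Fx=-x'',\qquad D=\{x\in H^2(0,1):\ x'(0)=x(1),\ x'(1)=x(0)\}.
\]
Here $\ip{Fx}{y}=\int_0^1x'y'+x(1)y(0)-x(0)y(1)$. So $F$ is monotone and not symmetric, and it is maximal because $I+F$ is onto by the Lax--Milgram theorem.

Suppose that $F=\partial g+S$ with $S:D\to X$ linear and acyclic. Then $F-S$ is a linear map and a gradient on each finite-dimensional subspace of $D$, so it is symmetric. For $x\in C_c^\infty(0,1)$ and $y\in D$, it follows that $\ip{Sx}{y}=\ip{Sy}{x}$. The Cauchy--Schwarz inequality for the symmetric part of $S$ gives $\ip{Sx}{y}^2\le\ip{Sx}{x}\ip{Sy}{y}$. Thus $S-\nabla h$ is monotone for $h=\epsilon\ip{Sx}{\cdot}^2$ with $\epsilon>0$ small, and acyclicity forces $Sx=0$. Then $\ip{Sy}{x}=0$ for all such $x$ and $y$. So $S=0$ and $F$ is symmetric, a contradiction.
\end{remark}

\subsection{Uniqueness}

We end with the case $X=\R^d$, where decompositions always exist by Theorem~\ref{thm:barrelled}. The hypothesis of the next theorem holds for every strongly monotone $C^1$ map, with $g_0$ a multiple of $|\cdot|^2$.

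\begin{theorem}[Uniqueness]\label{thm:unique}
Let $F:\R^d\to\R^d$ be $C^1$. Suppose that $F-\nabla g_0$ is monotone for some convex $g_0\in C^2$ whose Hessian is positive definite almost everywhere. Then the Asplund decomposition of $F$ is unique up to additive constants if and only if $F=\nabla f+J$ with $f$ convex and $J$ a skew-symmetric linear map.
\end{theorem}
\begin{proof}
Let $F=\partial g+S$ be an Asplund decomposition. Since $\partial g$ is single-valued on $\R^d$, we have $g\in C^1$. If $F=\nabla f+J$, then $S=\nabla(f-g)+J$. So $f-g$ is convex, and its gradient is constant by acyclicity.

Conversely, assume uniqueness. If $h\in C^1$ is convex and $F-\nabla h$ is monotone, then $F-\nabla h$ is maximal by continuity, and adding $\nabla h$ to one of its Asplund decompositions gives one of $F$. Hence $g-h$ is convex for every such $h$.

Let $M(x)$ be the symmetric part of the Jacobian of $F$. In the sense of distributions, $0\preceq\nabla^2g\preceq M$. So $\nabla g$ is locally Lipschitz and differentiable almost everywhere. Fix a point of differentiability at which $\nabla^2g_0$ is positive definite, and translate it to the origin. Note that $M\succeq\nabla^2g_0$. Given $0<\epsilon<1/3$, choose $\mu>0$ and an open ball $U$ around $0$ on which
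\[
\nabla^2g_0\succeq\mu I\qquad\text{and}\qquad(1-3\epsilon)M(0)\preceq(1-2\epsilon)M .
\]
We use a standard logarithmic cutoff. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $0<\delta<1$, put $\chi(x)=\psi(\delta\log|x|)$, with $\chi(0)=1$, and
\[
q(x)=\tfrac12\chi(x)\ip{M(0)x}{x},\qquad h=\epsilon g_0+(1-3\epsilon)q.
\]
Since $|\nabla\chi|=O(\delta/|x|)$ and $\|\nabla^2\chi\|=O(\delta/|x|^2)$, we have $\nabla^2q=\chi M(0)+O(\delta)$ uniformly. Take $\delta$ so small that this error has norm at most $\epsilon\mu$ and $\chi$ is supported in $U$. Then on $U$,
\[
0\preceq\nabla^2h\preceq\epsilon M+(1-2\epsilon)M+\epsilon\mu I\preceq M,
\]
while $\nabla^2h=\epsilon\nabla^2g_0$ outside $U$. So $h$ is convex and $F-\nabla h$ is monotone. Therefore $g-h$ is convex, and $\nabla^2g(0)\succeq\nabla^2h(0)\succeq(1-3\epsilon)M(0)$.

Letting $\epsilon\downarrow0$ shows that $\nabla^2g=M$ almost everywhere. The locally Lipschitz map $S$ thus has a skew Jacobian almost everywhere, and mollification gives $\ip{S(x)-S(y)}{x-y}=0$ for all $x,y$. Consequently $J=S-S(0)$ satisfies $\ip{J(x)}{y}=-\ip{J(y)}{x}$, so it is linear and skew-symmetric. Take $f=g+\ip{S(0)}{\cdot}$.
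\end{proof}

\begin{remark}
Theorem~\ref{thm:unique} applies to the operators $F_\pm(x,y)=(x\pm\cos x\sin y,\ y\mp\sin x\cos y)$ of \citet{shugart2026}, with $\nabla^2g_0=\frac12\operatorname{diag}(\cos^2x,\cos^2y)$. The skew parts of their Jacobians are not constant, so their Asplund decompositions are not unique up to constants. The uniqueness clause in the statement of Asplund's theorem in \citep{shugart2026} should therefore be dropped. The main result of that paper is unaffected, as its proof works for any choice of the two decompositions.
\end{remark}

\end{document}
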